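\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,margin=2.3cm,includeheadfoot]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\title{Lossless Innovation Traces and the Limits of the\\ Random Interval Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\lesir}{\leq_{\mathrm{sir}}}
\newcommand{\ltsir}{<_{\mathrm{sir}}}
\newcommand{\equivsir}{\equiv_{\mathrm{sir}}}
\newcommand{\edim}{\dim_{\mathrm{eff}}}
\newcommand{\eDim}{\operatorname{Dim}_{\mathrm{eff}}}
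\newcommand{\uh}{{\upharpoonright}}
\newcommand{\E}{\mathbb E}

\begin{document}
\maketitle

\begin{abstract}
A sequential innovation trace records the errors of a computable predictor on a
computable schedule. We call it \emph{lossless} if it computes its source. We
prove a causal form of the Levin--Kautz theorem: if a sequence is Martin--L\"of
random for a computable atomless measure and has strong effective dimension below
one, then it has a lossless trace that is Martin--L\"of random for the fair coin.
This covers every computable nondegenerate biased coin, at every rational density
below the entropy. The linear compressibility assumption is sharp. For every
computable $\varepsilon(n)$ decreasing to zero, we construct a computable atomless
measure whose random sequences are compressible by $\varepsilon(n)n-O(1)$ bits and
are truth-table equivalent to fair-coin random sequences, yet are computed by none
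of their fair-coin random traces. We also show that, for a sequence random for some
computable measure, Leshem's random interval dichotomy holds exactly when all traces
on coinfinite schedules are fair-coin random. Outside the high degrees this forces
the sequence itself to be fair-coin random, and we construct a high exception.
\end{abstract}

\section{Introduction}

A \emph{channel} consists of a total computable predictor
$P:2^{<\omega}\to\{0,1\}$ and an infinite computable schedule
$S=\{s_0<s_1<\cdots\}$. Its \emph{trace} on a real $X$ is
\[
        J_{P,S}^X(k)=X(s_k)\oplus P(X\uh s_k).
\]
Leshem \cite{Leshem} introduced sequential-innovation reducibility (SIR), under
which $Y\lesir X$ means that $Y$ is a trace of $X$. Throughout, \emph{random} means
Martin--L\"of random for the fair-coin measure, and \emph{$\mu$-random} means
Martin--L\"of random for $\mu$. A real is \emph{proper} if it is $\mu$-random for
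some computable $\mu$. We call a trace of $X$ \emph{lossless} if it computes $X$,
and hence has the same Turing degree.

Two results of \cite{Leshem} lead to the study of lossless traces. The first is the
random interval dichotomy \cite[Theorem~6.4]{Leshem}. Writing $\sigma$ for the left
shift, it says in part that every random $X$ has the following \emph{shift
property}:
\[
\text{every lossless trace of $X$ is SIR-equivalent to $\sigma^kX$ for exactly one $k$.}
\]
Problem~6.6 of that paper asks how much of the dichotomy, and of the accompanying
no-join theorem, survives for \emph{reservoir-immune} reals. These are the reals on
which no computable predictor is correct throughout an infinite computable set. The
second result gives every real that is random for a computable nondegenerate
Bernoulli measure a random trace \cite[Proposition~7.1]{Leshem}. That construction
discards information about the source, and its schedule has density below $1/9$.

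Without causality, extraction need not discard anything. The Levin--Kautz theorem
states that every noncomputable proper real is Turing equivalent to a random real
\cite{ZL,Kautz}. For computable atomless measures a random real can be obtained by
a truth-table reduction \cite{BP,HP}. Extraction at rates approaching the entropy
goes back to Elias and Peres \cite{Elias,Peres}, and Cenzer and Porter \cite{CP}
computed the rate of the Levin--Kautz procedure. Those procedures choose each output
bit after inspecting their input. A predictor has to commit first, and the next
source bit is then added to its choice. Moreover, a random trace of a biased coin
must skip a positive proportion of the coordinates. To be lossless, it has to convey
the skipped bits through this noise while looking perfectly fair.

We show that this is possible, and we find the amount of compressibility that
guarantees it. A \emph{noisy reservoir} for $X$ is a channel whose trace on $X$ has
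ones of upper density below $1/2$. We write $\edim(X)$ and $\eDim(X)$ for the lower
and upper limits of $K(X\uh n)/n$, where $K$ is prefix-free complexity.

\begin{theorem}[Main theorem: lossless extraction and its limits]
\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $X$ be $\mu$-random for a computable atomless $\mu$. Then $X$ has a random
trace. If $X$ has a noisy reservoir, and in particular if $\eDim(X)<1$, then $X$ has
a lossless random trace.
\item Let $\varepsilon:\omega\to\mathbb Q\cap[0,1]$ be computable and nonincreasing,
with limit $0$. There is a computable atomless $\mu$ such that every $\mu$-random
$X$ satisfies
\[
 K(X\uh n)\leq(1-\varepsilon(n))n+O(1),\qquad \edim(X)=0,
\]
is truth-table equivalent to a random real, and has no lossless random trace.
\item A proper real has the shift property if and only if all its traces on
coinfinite schedules are random. A proper real that is not high has the shift
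property if and only if it is random. Some nonrandom proper real has the shift
property.
\item For every reservoir-immune $X$, consecutive shifts are cover pairs in the SIR
degrees, $(\mathbb Q,<)$ embeds strictly between $X$ and any trace of $X$ on a
coinfinite schedule, and the even and odd columns of $X$ are incomparable and have
no join.
\item Let $X$ be noncomputable and $\mu$-random, where $\mu$ is a computable
stationary ergodic measure of entropy $h$. Then $X$ has a lossless random trace. If
$0<h<1$, its schedule can have any rational density in $(0,h)$, and no random trace
of $X$ has a schedule of lower density above $h$.
\end{enumerate}
\end{theorem}

Clauses (i) and (ii) are Theorems~\ref{thm:lossless} and~\ref{thm:example}. Clause
(iii) is proved in Theorem~\ref{thm:shift}, Corollary~\ref{cor:nonhigh} and
Theorem~\ref{thm:omega}. Clause (iv) is Proposition~\ref{prop:ri}, and clause (v) is
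Corollary~\ref{cor:ergodic}. The first two clauses give an exact threshold: linear
compressibility makes the Levin--Kautz theorem causal, and no computable vanishing
proportion does. Clauses (iii) and (iv) answer Leshem's problem. The assertions
about the SIR order extend to all reservoir-immune reals, whereas the classification
of traces by Turing degree fails even for biased coins.

The predictor behind (i) adapts Horstein's median scheme for communication with
feedback \cite{Horstein}. Shayevitz and Feder \cite{SF} generalized that scheme to
posterior matching, and Lalitha, Khina and Javidi \cite{LKJ} treated messages that
arrive over time. In those works an independent message crosses a memoryless
channel. Here the source is both the message and the noise, and its law is an
arbitrary computable atomless measure. Our decoding argument therefore works from
the randomness of the output.

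Section~2 fixes notation. Section~3 constructs lossless random traces, and Section~4
constructs the sources that have none. Section~5 treats the interval dichotomy.
Section~6 gives the application to ergodic sources.

\section{Lossless traces: model and definitions}

Let $\lambda$ be the fair-coin measure. We write $\mu(\rho)$ for the measure of the
cylinder $[\rho]$, and $\log$ is the binary logarithm. We use the following standard
facts about a computable measure $\mu$; see \cite{Nies,DH,BP}.
\begin{enumerate}[label=(F\arabic*)]
\item $K(\rho)\leq-\log\mu(\rho)+2\log|\rho|+O(1)$. A real $X$ is $\mu$-random if
and only if $K(X\uh n)\geq-\log\mu(X\uh n)-O(1)$.
\item If $(U_j)$ is uniformly effectively open and $\sum_j\mu(U_j)<\infty$, then a
$\mu$-random real lies in only finitely many $U_j$.
\item A total computable map on $2^\omega$ sends $\mu$ to a computable measure $\nu$
and sends $\mu$-random reals to $\nu$-random reals. In particular, traces of proper
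reals are proper.
\item A nonnegative computable martingale is bounded along every random real. If a
random real is split into two infinite computable columns, neither column computes
the other.
\end{enumerate}

For a channel $(P,S)$, put $c_S(n)=|S\cap n|$ and $m_S(n)=n-c_S(n)$. A string $\rho$
determines the first $c_S(|\rho|)$ bits of the trace, which we denote by $J(\rho)$.
Given $\mu$ and a clopen set $E$, define the \emph{weight}
\[
 w_E(\tau)=2^{|\tau|}\,\mu\{X\in E:\tau\prec J_{P,S}^X\},
 \qquad D=w_{2^\omega}.
\]
Each $w_E$ is a nonnegative computable martingale with $\lambda$-mean $\mu(E)$.
Weights are additive in $E$, and
\begin{equation}\label{eq:D}
        D(J(\rho))\geq 2^{c_S(|\rho|)}\mu(\rho).
\end{equation}

For a predictor $Q$, the innovation sequence is $I_Q^X(n)=X(n)\oplus Q(X\uh n)$.
When $Q$ is understood, we write $\xi_n(X)=(-1)^{I_Q^X(n)}$. Thus $\xi_n=1$ records
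a correct prediction and $\xi_n=-1$ an error.

\begin{definition}[Noisy reservoir]
A channel $(Q,S)$ is a \emph{noisy reservoir} for $X$ if
\[
        \liminf_{N\to\infty}\frac1N\sum_{k<N}\xi_{s_k}(X)>0.
\]
\end{definition}

The predictable reservoirs of \cite{Leshem} are the case in which every term is $1$.

Call a measure \emph{exact} if its values on cylinders are positive rationals that
can be computed exactly. Given a computable $\mu$, approximate the conditional
probabilities of $(\mu+\lambda)/2$ at depth $n$ by rationals, with relative error at
most $2^{-n-1}$. This gives an exact measure within a constant factor of
$(\mu+\lambda)/2$. Every $\mu$-random real is random for it, and it is atomless if
$\mu$ is. Hence a measure witnessing properness may be taken to be exact.

The \emph{Bayes predictor} $Q$ of an exact $\mu$ predicts the more probable next
bit, with ties resolved in favor of $0$. Put
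$\beta(\rho)=|\mu(\rho0)-\mu(\rho1)|/\mu(\rho)$. For this predictor,
\begin{equation}\label{eq:bayes}
 \E_\mu[\xi_n\mid X\uh n]=\beta(X\uh n),
 \qquad
 2^n\mu(X\uh n)=\prod_{i<n}\bigl(1+\xi_i(X)\beta(X\uh i)\bigr).
\end{equation}

\begin{lemma}[Compressibility gives a noisy reservoir]
\label{lem:bayes}
Let $\mu$ be exact, with Bayes predictor $Q$. If $X$ is $\mu$-random and
$\eDim(X)<1$, then $(Q,\omega)$ is a noisy reservoir for $X$.
\end{lemma}

\begin{proof}
By (F1) there is $\gamma>0$ with $2^n\mu(X\uh n)\geq e^{\gamma n}$ for almost all
$n$. By \eqref{eq:bayes}, $\sum_{i<n}\beta(X\uh i)\geq\gamma n$ for these $n$. The
variables $\xi_i-\beta(X\uh i)$ are bounded martingale differences under $\mu$.
Azuma's inequality and (F2) show that their averages tend to $0$ along $X$.
\end{proof}

\section{Noisy reservoirs and lossless extraction}

We follow a given predictor to the left of a threshold and contradict it to the
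right. The threshold depends only on the trace produced so far, and it is placed so
that the next output is almost fair. If the threshold usually stayed away from the
source, the advantage of the given predictor would be visible in the trace. Since
the trace is random, the thresholds must often be close to the source.

\begin{theorem}[Median predictor]
\label{thm:median}
Let $\mu$ be exact, let $(Q,S)$ be a channel, and let $c\geq1$ be an integer. Put
$\alpha_k=c\,2^{-k}(k+1)^{-2}$. There is a total computable predictor $P$ such that,
for every $\mu$-random $X$ with
\begin{equation}\label{eq:light}
        \mu(X\uh s_k)\leq\alpha_k\qquad\text{for all }k,
\end{equation}
the following hold.
\begin{enumerate}[label=(\roman*)]
\item $J_{P,S}^X$ is random.
\item If $(Q,S)$ is a noisy reservoir for $X$, then $X\leq_TJ_{P,S}^X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $P=0$ at unscheduled lengths. Suppose that $P$ is defined at lengths below
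$s_k$, so that $J(\rho)\in2^k$ is defined for $\rho\in2^{s_k}$. For $\tau\in2^k$ let
\[
 T_\tau=\{\rho\in2^{s_k}:J(\rho)=\tau\text{ and }
          \mu(\rho\uh s_i)\leq\alpha_i\text{ for all }i\leq k\}.
\]
Put $\Delta(\rho)=2\mu(\rho^\frown Q(\rho))-\mu(\rho)$, so that
$|\Delta(\rho)|\leq\alpha_k$ on $T_\tau$. Order $2^{s_k}$ lexicographically, and for
$\theta\in2^{s_k}$ let
\[
 b(\theta)=\sum_{\rho\in T_\tau,\ \rho<\theta}\Delta(\rho)
          -\sum_{\rho\in T_\tau,\ \rho\geq\theta}\Delta(\rho).
\]
Let $B=\sum_{\rho\in T_\tau}\Delta(\rho)$. List the values $b(\theta)$ in the order
of $\theta$ and append $B$. This list runs from $-B$ to $B$ in steps of size at most
$2\alpha_k$. Hence some $\theta$ has $|b(\theta)|\leq2\alpha_k$. Let $\theta_\tau$
be the least one. For $\rho\in2^{s_k}$ define
\[
 P(\rho)=\begin{cases}
 Q(\rho),&\rho<\theta_{J(\rho)},\\
 1-Q(\rho),&\rho\geq\theta_{J(\rho)}.
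 \end{cases}
\]
Since $\mu$ is exact, both $P$ and $\tau\mapsto\theta_\tau$ are total computable.
Fix $X$ as in the statement and put $Y=J_{P,S}^X$.

(i) Write $\mu(T_\tau)$ for the total measure of the strings in $T_\tau$. The parts
of this mass that produce the next output $0$ and $1$ differ by $b(\theta_\tau)$.
Therefore $\mu(T_{\tau i})\leq\frac12\mu(T_\tau)+\alpha_k$ for $i=0,1$, and
induction gives
\[
 2^{|\tau|}\mu(T_\tau)\leq1+2c\sum_k(k+1)^{-2}\leq1+4c.
\]
Consider a Martin--L\"of test for $\lambda$, generated by uniformly c.e.\
prefix-free sets $G_i$. The open set generated by $\bigcup_{\tau\in G_i}T_\tau$ has
$\mu$-measure at most $(1+4c)2^{-i}$. By \eqref{eq:light}, $X\uh s_k\in T_{Y\uh k}$
for every $k$. If the test covered $Y$, these open sets would cover $X$. Hence $Y$
is random.

(ii) Choose a rational $\gamma>0$ with
$\liminf_N\frac1N\sum_{k<N}\xi_{s_k}(X)>2\gamma$. For $\eta\in2^j$ and
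$|\tau|\geq j$, let $e(\eta,\tau)$ be $1$, $0$ or $-1$ according as $\eta$ is
lexicographically less than, equal to, or greater than $\theta_\tau\uh j$. For a
fair-coin sequence $V$ and fixed $\eta$, the terms $e(\eta,V\uh k)(-1)^{V(k)}$ are
martingale differences bounded by $1$. Azuma's inequality gives
\[
 \lambda\Bigl\{V:(\exists\eta\in2^j)
   \sum_{j\leq k<j^2}e(\eta,V\uh k)(-1)^{V(k)}\geq\gamma j^2\Bigr\}
 \leq2^j\exp(-\gamma^2j^2/2).
\]
By (i) and (F2), $Y$ lies in only finitely many of these sets.

Take $\eta=X\uh j$. If $k\geq j$ and $\theta_{Y\uh k}$ does not extend $\eta$, the
definition of $P$ gives $\xi_{s_k}(X)=e(\eta,Y\uh k)(-1)^{Y(k)}$. Thus, for all $j$
from some $j_0$ on,
\[
 2\gamma j^2\leq\sum_{j\leq k<j^2}\xi_{s_k}(X)
 \leq\gamma j^2+\bigl|\{k\in[j,j^2):X\uh j\preceq\theta_{Y\uh k}\}\bigr|.
\]
Let $\Lambda_j$ be the set of strings of length $j$ that are extended by
$\theta_{Y\uh k}$ for at least $\gamma j^2$ values of $k\in[j,j^2)$. These sets are
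uniformly computable from $Y$ and have at most $1/\gamma$ elements. We have shown
that $X\uh j\in\Lambda_j$ for $j\geq j_0$. So $X$ is a path through the
$Y$-computable tree
\[
 \{\eta:\eta\uh j\in\Lambda_j\text{ whenever }j_0\leq j\leq|\eta|\}.
\]
This tree has finitely many paths. Hence $X$ is an isolated path, and $X\leq_TY$.
\end{proof}

To meet \eqref{eq:light}, we must thin a noisy reservoir without losing its
advantage. We use the method of conditional expectations. For a finite nonempty set
$B$, let $\bar\xi_B$ be the average of $\xi_n$ over $n\in B$.

\begin{lemma}[Thinning]
\label{lem:thin}
Let $\mu$ be exact, $Q$ a computable predictor, $a\geq1$ an integer, and
$\delta\in(0,1)$ rational. Let $B_0<B_1<\cdots$ be a computable sequence of finite
sets, each with at least $a$ elements. One can computably choose $a$-element sets
$S_i\subseteq B_i$ so that every $\mu$-random $X$ satisfies
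\[
 \liminf_{N\to\infty}\frac1N\sum_{i<N}
   \bigl(\bar\xi_{S_i}(X)-\bar\xi_{B_i}(X)\bigr)\geq-\delta.
\]
\end{lemma}

\begin{proof}
Put $t=\delta/4$, $u_i=\bar\xi_{S_i}-\bar\xi_{B_i}\in[-2,2]$ and
$\Pi_N=\prod_{i<N}(1-tu_i)>0$. At every point of $2^\omega$, the average of $u_N$
over all choices of $S_N$ is zero. Some choice therefore gives
$\E_\mu\Pi_{N+1}\leq\E_\mu\Pi_N$, and we can find it because these expectations are
exactly computable. Then $\E_\mu\Pi_N\leq1$ for all $N$. By Markov's inequality and
(F2), $\Pi_N(X)\leq N^2$ for almost all $N$. Since $\ln(1-x)\geq-x-x^2$ for
$|x|\leq1/2$, we obtain
\[
        2\ln N\geq-t\sum_{i<N}u_i(X)-4t^2N.
\]
Divide by $tN$ and let $N\to\infty$.
\end{proof}

\begin{theorem}[Causal Levin--Kautz theorem]
\label{thm:lossless}
Let $X$ be $\mu$-random for a computable atomless $\mu$. Then $X$ has a random
trace. If $X$ has a noisy reservoir, and in particular if $\eDim(X)<1$, then $X$ has
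a lossless random trace.
\end{theorem}

\begin{proof}
Take $\mu$ exact and atomless. By compactness, $\max_{|\rho|=n}\mu(\rho)\to0$. So we
can compute $g(k)$ such that all strings of length at least $g(k)$ have measure at
most $2^{-k}(k+1)^{-2}$, with $g(0)=0$. Every schedule with $s_k\geq g(k)$ satisfies
\eqref{eq:light} with $c=1$. Theorem~\ref{thm:median}(i), with any $Q$, gives a
random trace.

Now let $(Q,C)$ be a noisy reservoir for $X$, and let $\gamma>0$ be a rational
strictly below its limit inferior. Split $C$ computably into consecutive finite
nonempty blocks $B_k$, so long that
\[
        |B_k|\geq k\sum_{i<k}|B_i|,\qquad \min B_{k+1}\geq g(k+1).
\]
The first condition gives $\bar\xi_{B_k}(X)\geq\gamma$ for almost all $k$.
Lemma~\ref{lem:thin}, with $a=1$ and $\delta=\gamma/2$, selects $s_k\in B_k$ so that
$(Q,\{s_k\})$ is still a noisy reservoir for $X$. Both parts of
Theorem~\ref{thm:median} apply. The case $\eDim(X)<1$ follows from
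Lemma~\ref{lem:bayes}.
\end{proof}

\begin{remark}[The atomless hypothesis]
If $J_{P,S}^X$ is random, then (F1) gives
\begin{equation}\label{eq:count}
        c_S(n)\leq K(J(X\uh n))+O(1)\leq K(X\uh n)+O(1).
\end{equation}
H\"olzl and Porter \cite{HP} proved that a proper real whose initial-segment
complexity has a computable nondecreasing unbounded lower bound is random for a
computable atomless measure. Thus a proper real has a random trace exactly when it
is random for such a measure.
\end{remark}

\section{Sources with no lossless random trace}

The median predictor makes two groups of possible pasts push the output in opposite
directions at the same coordinate. We now construct a source that prevents this. It
generates a sequence of labels, and different labels are biased at disjoint sets of
coordinates. A random trace can then reveal almost nothing about a label after the
label has been generated. A table lookup ensures that it cannot reveal the label
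beforehand either.

\begin{theorem}[Failure of lossless extraction]
\label{thm:example}
Let $\varepsilon:\omega\to\mathbb Q\cap[0,1]$ be computable and nonincreasing, with
limit $0$. There is a computable atomless measure $\mu$ such that every
$\mu$-random $X$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $K(X\uh n)\leq(1-\varepsilon(n))n+O(1)$ and $\edim(X)=0$.
\item $X$ is truth-table equivalent to a random real.
\item No random trace of $X$ computes $X$.
\end{enumerate}
\end{theorem}

\subsection{The measure}

For $j\geq1$, a \emph{label of level $j$} is a binary string of length
$1+2+\cdots+j$. Let $M_j$ be the number of such labels, and put
\[
        q_j=8^{2^j},\qquad A_j=(3j+1)^{M_j}(2+jq_j).
\]
Choose computably powers of two $4\leq n_1<n_2<\cdots$ such that
$n_{j+1}\geq2A_jn_j$ and
\begin{equation}\label{eq:nj}
 \varepsilon(n)+\frac{2\log n}{n}\leq\frac1{8A_jM_j}\qquad(n\geq n_j).
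\end{equation}
The left side is nonincreasing for $n\geq4$, so it suffices to check $n=n_j$.

Assign to each $\rho\in2^{n_j}$ a function $f_\rho:n_j\to q_j$ so that the functions
of distinct strings agree at fewer than $2^{-j}n_j$ arguments. The usual greedy
construction of a code does this computably. Indeed, each function already chosen
excludes at most a fraction $2^{n_j}q_j^{-2^{-j}n_j}=4^{-n_j}$ of all functions, and
only $2^{n_j}$ choices are needed.

Divide the $j$th \emph{epoch} $[n_j,n_{j+1})$ into four consecutive parts.
\begin{enumerate}[label=(\alph*)]
\item The \emph{address} has $\log n_j$ coordinates. On a real $X$ it codes a number
$r<n_j$.
\item The \emph{table} has $n_jq_j$ consecutive cells of $j$ coordinates each,
indexed by $n_j\times q_j$. It ends at $n_j'\leq(2+jq_j)n_j$. Let $z_j(X)\in2^j$ be
the content of the cell $(r,f_{X\uh n_j}(r))$. The level-$j$ label of $X$ is
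\[
        \zeta_j(X)=z_1(X)z_2(X)\cdots z_j(X).
\]
It is determined by $X\uh n_j'$.
\item There follow $M_j$ \emph{bursts}, one owned by each label of level $j$. A
burst starting at $a$ has length $3ja$. This part ends at
$n_j''=(3j+1)^{M_j}n_j'$, so $M_j\leq n_j''\leq A_jn_j$.
\item The remaining coordinates are assigned cyclically to the labels of level $j$,
which own them.
\end{enumerate}
A coordinate of epoch $j$ is \emph{forced} on $X$ if it is owned by $\zeta_j(X)$.
Whether a coordinate is forced depends only on earlier bits. Let $\mu$ be the law of
the process that writes $0$ at forced coordinates and tosses a fair coin at all
others. Its values on cylinders are exactly computable dyadic rationals. Each label
of level $j$ has probability $1/M_j$, so $\mu$ is atomless. For $X$ in the support
of $\mu$, let $F(n)$ be the number of forced coordinates below $n$. Then
\[
        \mu(X\uh n)=2^{F(n)-n}.
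\]
Every $\mu$-random real lies in the support.

\begin{proof}[Proof of Theorem~\ref{thm:example}(i) and (ii)]
If $2n_j''\leq n\leq n_{j+1}$, part (d) gives
$F(n)\geq\lfloor n/(2M_j)\rfloor\geq n/(4M_j)$. If $j\geq2$ and $n_j\leq n<2n_j''$,
it follows that
\[
        F(n)\geq F(n_j)\geq\frac{n_j}{4M_{j-1}}\geq\frac{n}{8A_jM_j}.
\]
By (F1), $K(X\uh n)\leq n-F(n)+2\log n+O(1)$, and \eqref{eq:nj} gives the complexity
bound. At the end $n$ of the burst owned by $\zeta_j(X)$ we have
$n-F(n)\leq n/(3j+1)$. Hence $\edim(X)=0$.

Deleting the forced coordinates is a total computable map that sends $\mu$ to
$\lambda$. Reinserting the zeros is total computable and inverts it on the support.
Now (F3) gives (ii).
\end{proof}

\subsection{The labels remain hidden}

Fix a channel $(P,S)$ and a $\mu$-random $X$ whose trace $Y=J_{P,S}^X$ is random. By
(F4), there is an integer $C\geq1$ with $D(Y\uh k)\leq C$ for all $k$. Put
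$k_j=c_S(n_j)$ and $k_j'=c_S(n_j')$. For a label $\zeta$ of level $j$, write
$w_\zeta$ for the weight of the event $\zeta_j=\zeta$.

\begin{lemma}[The past has small weight]
\label{lem:past}
For almost all $j$, $2^{k_j}\mu(X\uh n_j)\leq2^{-j}$.
\end{lemma}

\begin{proof}
The number $F(n_{j+1})$ depends only on the label of level $j$. For two distinct
labels, the burst lengths differ by at least $9j^2n_j$, the shares of part (d) by at
most $1$, and the values of $F(n_j)$ by at most $n_j$. So the two values of
$F(n_{j+1})$ differ by more than $2(j+1)$. Hence at most one label makes
\[
 \log\bigl(2^{k_{j+1}}\mu(X\uh n_{j+1})\bigr)=k_{j+1}-n_{j+1}+F(n_{j+1})
\]
lie in $[-j-1,j+1]$. That label has probability $1/M_j\leq2^{-j}$. By (F2), the
displayed quantity is outside this interval for almost all $j$. By \eqref{eq:D} it
is at most $\log C$, so it is eventually below $-j-1$.
\end{proof}

\begin{lemma}[A new label has small weight]
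\label{lem:new}
$\lim_jw_{\zeta_j(X)}(Y\uh k_j')=0$.
\end{lemma}

\begin{proof}
Let $\rho,\rho'\in2^{n_j}$ satisfy $J(\rho)=J(\rho')$. Let $x,x'$ be independent
uniform strings of length $n_j'-n_j$. A continuation is determined bijectively by
its unscheduled bits and its new trace bits. Hence $J(\rho x)=J(\rho'x')$ has
probability $2^{k_j-k_j'}$. Let $\pi(\rho,\rho')$ be the probability that $\rho x$
and $\rho'x'$ have the same label of level $j$, conditional on this event.

Under the conditioning, $x$ and $x'$ can be generated together from left to right.
At an unscheduled coordinate, toss two independent coins. At a scheduled coordinate,
toss one coin and use it as the trace bit of both strings. Each bit of either string
is then fair given all earlier bits of both strings.

Suppose $\rho\neq\rho'$. The two strings can select the same cell only if the
address $r$ of $x$ satisfies $f_\rho(r)=f_{\rho'}(r)$. This has probability at most
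$2^{-j}$. The selected cells are known before the table begins. If they differ, the
content of the later one is uniform given the content of the earlier one, so the
contents agree with probability $2^{-j}$. Thus $\pi(\rho,\rho')\leq2^{1-j}$.

Under $\mu$, the address and table are uniform given the past. Consequently
\[
 \E_x\bigl[w_{\zeta_j(\rho x)}(J(\rho x))\bigr]
 =\sum_{\rho':J(\rho')=J(\rho)}2^{k_j}\mu(\rho')\,\pi(\rho,\rho')
 \leq2^{k_j}\mu(\rho)+2^{1-j}D(J(\rho)).
\]
By Markov's inequality, the weight exceeds $j^2$ times this bound on a set of
$\mu$-measure at most $j^{-2}$. These sets are clopen and uniformly computable. By
(F2) and Lemma~\ref{lem:past}, for almost all $j$,
\[
        w_{\zeta_j(X)}(Y\uh k_j')\leq j^2(2^{-j}+2^{1-j}C).\qedhere
\]
\end{proof}

\begin{lemma}[Label weights freeze]
\label{lem:freeze}
For every rational $\delta>0$ there are infinitely many $j$ such that
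\[
        |w_\zeta(Y\uh k)-w_\zeta(Y\uh k_j')|\leq\delta
\]
for all labels $\zeta$ of level $j$ and all $k\geq k_j'$.
\end{lemma}

\begin{proof}
For a martingale $w$ and a real $V$, write $\Delta_kw=w(V\uh(k+1))-w(V\uh k)$. Let
$k\geq k_j'$. Then $s_k\geq n_j'$, so the label of level $j$ is determined before
$s_k$, and any owner of $s_k$ has level at least $j$. Unless that owner exists and
extends $\zeta$, the source bit at $s_k$ is conditionally fair on the event
$\zeta_j=\zeta$, and then $\Delta_kw_\zeta=0$. Thus at most one label of level $j$
changes its weight at step $k$. The weights of these labels sum to $D$, so
\begin{equation}\label{eq:orth}
 \sum_{\zeta\text{ of level }j}(\Delta_kw_\zeta)^2=(\Delta_kD)^2
 \qquad(k\geq k_j').
\end{equation}

Suppose that the conclusion fails for all $j\geq j_0$. Define successive
\emph{rounds} along an arbitrary real $V$. A round of level $j$ starts at time
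$k_j'$. It ends at the first later time at which some label of level $j$ has moved
more than $\delta$ from its weight at time $k_j'$. The first round has level $j_0$.
After a round ends at time $k$, the next has the least level $j$ with $k_j'\geq k$.
The levels increase, so infinitely many rounds are completed along $Y$.

Let $V$ be distributed according to $\lambda$. Let $H$ be the first $k$ with
$D(V\uh k)>C$, possibly infinite, and put $H_N=\min(H,N)$. Since $D$ at most doubles
in one step, $D(V\uh H_N)\leq2C$. Stop every round at $H_N$. For each round started
before $H_N$, consider the sum, over the labels of its level, of the squared net
change in weight during the round. A completed round contributes more than
$\delta^2$. The level of a round is known when it starts. By orthogonality of
martingale increments and \eqref{eq:orth}, its expected contribution therefore
equals the expected sum of $(\Delta_kD)^2$ over its steps. Different rounds use
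disjoint steps, so
\[
 \delta^2\,\E_\lambda[\text{number of rounds completed by }H_N]
 \leq\E_\lambda\sum_{k<H_N}(\Delta_kD)^2
 \leq\E_\lambda\bigl[D(V\uh H_N)^2\bigr]\leq4C^2.
\]
Let $N\to\infty$. The set of $V$ along which at least $i$ rounds are completed by
time $H$ has measure at most $4C^2/(\delta^2i)$. These sets are uniformly
effectively open, and all contain $Y$. This contradicts the randomness of $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}(iii)]
Suppose that $X=\Phi^Y$. Let $\Phi(\tau)$ be the finite string produced by $\Phi$
from the oracle prefix $\tau$ in $|\tau|$ steps. For rational $\delta>0$, let
$G_\delta$ be the set of minimal strings $\tau$ with
$w_{[\Phi(\tau)]}(\tau)\leq2\delta$, and put
\[
 U_\delta=\bigcup_{\tau\in G_\delta}
   \{Z\in[\Phi(\tau)]:\tau\prec J_{P,S}^Z\}.
\]
These sets are uniformly effectively open. Since $G_\delta$ is prefix-free,
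\[
 \mu(U_\delta)\leq\sum_{\tau\in G_\delta}2^{-|\tau|}\,2\delta\leq2\delta.
\]
By Lemmas~\ref{lem:new} and~\ref{lem:freeze}, there is $j$ such that
$w_{\zeta_j(X)}(Y\uh k)\leq2\delta$ for all $k\geq k_j'$. For large $k$, the string
$\Phi(Y\uh k)$ extends $X\uh n_j'$, and so
\[
        w_{[\Phi(Y\uh k)]}(Y\uh k)\leq w_{\zeta_j(X)}(Y\uh k)\leq2\delta.
\]
Thus $Y$ has a prefix in $G_\delta$, and $X\in U_\delta$. This holds for every
$\delta$, contradicting the $\mu$-randomness of $X$.
\end{proof}

\begin{corollary}[The compressibility threshold]
Let $\varepsilon:\omega\to\mathbb Q\cap[0,1]$ be computable and nonincreasing. The
following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\lim_n\varepsilon(n)>0$;
\item every real that is random for a computable atomless measure and satisfies
$K(X\uh n)\leq(1-\varepsilon(n))n+O(1)$ has a lossless random trace.
\end{enumerate}
\end{corollary}

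\begin{proof}
If (i) holds, such reals have $\eDim(X)<1$, and Theorem~\ref{thm:lossless} applies.
Otherwise Theorem~\ref{thm:example} refutes (ii).
\end{proof}

\begin{remark}[Upper and lower densities]
In the example, the bursts make the errors of the constant predictor $0$ a set of
lower density zero. So Theorem~\ref{thm:lossless} also fails if upper density is
replaced by lower density in the definition of a noisy reservoir.
\end{remark}

\section{The interval dichotomy beyond Martin--L\"of randomness}

\subsection{What reservoir immunity preserves}

We use four facts from \cite{Leshem}. A trace of $J_{P,S}^X$ on a schedule $T$ is a
trace of $X$ on $\{s_t:t\in T\}$ (Proposition~2.10). Finite variants are
SIR-equivalent, and a trace of $X$ whose schedule omits exactly $k$ coordinates is
SIR-equivalent to $\sigma^kX$ (Lemma~6.3). If $X$ has a predictable reservoir, every
$B\leq_{tt}X$ is a trace of $X$ (Theorem~5.9). Finally, traces of reservoir-immune
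reals are reservoir-immune (Corollary~5.15).

\begin{lemma}[A trace determines its schedule]
\label{lem:schedule}
Let $X$ be reservoir-immune. If $J_{P,S}^X=J_{Q,T}^X$, then $s_k=t_k$ for almost all
$k$. Consequently, if $J_{Q,T}^X\lesir J_{P,S}^X$, then $T\setminus S$ is finite.
\end{lemma}

\begin{proof}
Whenever $s_k<t_k$, the identity
\[
        X(t_k)=Q(X\uh t_k)\oplus X(s_k)\oplus P(X\uh s_k)
\]
predicts $X(t_k)$ from $X\uh t_k$. The computable set $\{t_k:s_k<t_k\}$ is therefore
finite. The case $t_k<s_k$ is symmetric. For the second assertion, $J_{Q,T}^X$ is
also a trace of $X$ on a subset of $S$.
\end{proof}

\begin{proposition}[Order structure below a reservoir-immune real]
\label{prop:ri}
Let $X$ be reservoir-immune.
\begin{enumerate}[label=(\roman*)]
\item The shifts of $X$ are strictly descending, and the SIR degrees between
$\sigma^kX$ and $X$ are exactly those of $\sigma^jX$ for $j\leq k$.
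\item If $S$ is coinfinite, the open interval between $J_{P,S}^X$ and $X$ contains a
copy of $(\mathbb Q,<)$ represented by traces on coinfinite schedules.
\item The even and odd columns of $X$ are SIR-incomparable and have no join.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) A trace of $\sigma^kX$ is a trace of $X$ on a schedule whose $n$th element is at
least $n+k$. By Lemma~\ref{lem:schedule}, it cannot be $\sigma^jX$ with $j<k$. If
$\sigma^kX\lesir J_{P,S}^X$, the same lemma makes $S$ cofinite. So
$J_{P,S}^X\equivsir\sigma^jX$ for some $j$, and necessarily $j\leq k$.

(ii) As in \cite[Theorem~6.4]{Leshem}, split $\omega\setminus S$ computably into
infinite columns indexed by $\mathbb Q$. Let $T_q$ consist of $S$ and the columns
with index below $q$. For $q<q'$, coordinate projection gives
\[
        J_{P,S}^X\lesir J_{P,T_q}^X\lesir J_{P,T_{q'}}^X\lesir X.
\]
All three reductions are strict by Lemma~\ref{lem:schedule}.

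(iii) Let $A,B$ be the two columns. They are incomparable by
Lemma~\ref{lem:schedule}. A join $V$ would be a trace $J_{P,S}^X$, and hence
reservoir-immune. Let $A$ and $B$ be traces of $V$ on $T$ and $T'$. By the lemma,
$s_t$ is even for almost all $t\in T$ and odd for almost all $t\in T'$. So $T$ and
$T'$ are both coinfinite, and in particular $t_k>k$ for almost all $k$. With $V(0)$
hardwired, a finite variant of $A$ is a trace of $\sigma V$ on the schedule
$k\mapsto\max(k,t_k-1)$. The same argument applies to $B$. Thus $\sigma V$ is a
common upper bound, whereas $\sigma V\ltsir V$ by (i).
\end{proof}

The part of the dichotomy that concerns Turing degrees reduces to a single question
about lossless traces.

\begin{lemma}[Reformulation of the shift property]
\label{lem:reform}
A real $X$ has the shift property if and only if no trace of $X$ on a coinfinite
schedule is lossless. In that case $X$ is reservoir-immune.
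\end{lemma}

\begin{proof}
Suppose first that $X$ has a predictable reservoir $C$, which we may take to be
coinfinite. Then $\sigma X$ has one too, so $X\equivsir\sigma X$ and uniqueness
fails in the shift property. Also, the restriction of $X$ to $\omega\setminus C$ is
lossless, because the omitted bits can be predicted in turn. Both conditions
therefore fail.

Now let $X$ be reservoir-immune. By Proposition~\ref{prop:ri}(i), a trace on a
cofinite schedule is equivalent to exactly one shift. By Lemma~\ref{lem:schedule}, a
trace on a coinfinite schedule is equivalent to none.
\end{proof}

\subsection{The shift property for proper reals}

Any failure of randomness in a proper trace, however slow, can be used to transmit
the entire source. The decoder below is a form of Wald's sequential test
\cite{Wald}. The resulting trace need not be random.

\begin{lemma}[Transmission through a nonrandom trace]
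\label{lem:transmit}
If $Y=J_{P,S}^X$ is proper but not random, then $X$ has a lossless trace on the same
schedule $S$.
\end{lemma}

\begin{proof}
Let $Y$ be $\nu$-random with $\nu$ exact. Let $Q$, $\beta$ and $\xi$ be as in
\eqref{eq:bayes} for $\nu$, and put $L(\tau)=2^{|\tau|}\nu(\tau)$. By (F1), $L$ is
unbounded along $Y$, since otherwise $Y$ would be random.

For a real $V$, let $V^{[a]}$ be the real whose $Q$-innovations agree with those of
$V$ below $a$ and are complementary from $a$ on. The string $V^{[a]}\uh k$ is
computable from $V\uh k$. For $k\geq a$,
\[
 L(V^{[a]}\uh(k+1))=L(V^{[a]}\uh k)\bigl(1-\xi_k(V)\beta(V^{[a]}\uh k)\bigr).
\]
When $V$ has law $\nu$, the last factor has conditional mean
$1-\beta(V\uh k)\beta(V^{[a]}\uh k)\leq1$. So $(L(V^{[a]}\uh k))_{k\geq a}$ is a
nonnegative $\nu$-supermartingale with initial value at most $2^a$. By Ville's
inequality, it exceeds $4^a$ with probability at most $2^{-a}$. By (F2), there is
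$a_0\geq1$ such that
\begin{equation}\label{eq:mirror}
        L(Y^{[a]}\uh k)\leq4^a\qquad(k\geq a\geq a_0).
\end{equation}

Let $a_{j+1}$ be the least $k$ with $L(Y\uh k)>4^{a_j}$. Then $a_{j+1}>a_j>j$.
Define $W(k)=Y(k)$ for $k<a_0$, and
\[
        W(k)=I_Q^Y(k)\oplus X(j)\qquad(a_j\leq k<a_{j+1}).
\]
The index $j$ is found from $Y\uh k$ by a procedure that halts on every string, and
$j<k\leq s_k$. Hence $W(k)\oplus X(s_k)$ is a total computable function of
$X\uh s_k$. So $W$ is a trace of $X$ on $S$.

To decode, suppose that $Y\uh a_j$ is known. For $b\in\{0,1\}$, extend it to the
real $V_b$ whose $Q$-innovation at each $k\geq a_j$ is $W(k)\oplus b$. Up to length
$a_{j+1}$, the real $V_{X(j)}$ agrees with $Y$, and the other agrees with
$Y^{[a_j]}$. Search for the least $k$ at which $L(V_b\uh k)>4^{a_j}$ for some $b$.
By \eqref{eq:mirror}, the search stops at $k=a_{j+1}$, with $b=X(j)$ as its only
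witness. This recovers $X(j)$ and $Y\uh a_{j+1}$. By induction, $X\leq_TW$.
\end{proof}

\begin{theorem}[Exact scope of the dichotomy among proper reals]
\label{thm:shift}
A proper real $X$ has the shift property if and only if every trace of $X$ on a
coinfinite schedule is random. In that case, whenever $A\lesir X$ and $A<_TX$, the
open interval between $A$ and $X$ contains a copy of $(\mathbb Q,<)$ represented by
random reals.
\end{theorem}

\begin{proof}
Every trace of $X$ is proper. If one on a coinfinite schedule is not random,
Lemmas~\ref{lem:transmit} and~\ref{lem:reform} show that the shift property fails.

Conversely, suppose that the shift property fails. By Lemma~\ref{lem:reform}, some
$J_{P,S}^X$ with $S$ coinfinite is lossless. Choose a computable coinfinite
$T\supseteq S$ with $T\setminus S$ infinite. The column of $J_{P,T}^X$ coming from
$S$ computes $X$, and hence computes the column coming from $T\setminus S$. By (F4),
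$J_{P,T}^X$ is not random.

For the last assertion, a trace $A<_TX$ has a coinfinite schedule. Apply
Proposition~\ref{prop:ri}(ii).
\end{proof}

\begin{corollary}[The dichotomy characterizes randomness outside the high degrees]
\label{cor:nonhigh}
Every proper real with the shift property is Schnorr random. A proper real that is
not high has the shift property if and only if it is random.
\end{corollary}

\begin{proof}
If $X$ is not Schnorr random, there are a computable measure $\mu$ and a computable
nondecreasing unbounded $g$ with $2^n\mu(X\uh n)\geq g(n)$ for infinitely many $n$
\cite{Nies}. Choose a coinfinite schedule $S$ with $2^{m_S(n)}=o(g(n))$, and take
$P=0$. By \eqref{eq:D}, $D(J(X\uh n))\geq2^{-m_S(n)}g(n)$ infinitely often. By (F4)
this trace is not random, and Theorem~\ref{thm:shift} gives the first assertion.

Nies, Stephan and Terwijn \cite{NST} proved that a Schnorr random real that is not
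high is Martin--L\"of random. Random reals have the shift property by
\cite[Theorem~6.4]{Leshem}.
\end{proof}

\subsection{A nonrandom real that satisfies the dichotomy}

The restriction on highness cannot be removed. Placing predictable bits more
sparsely than any computable bound is a familiar way to separate randomness notions
\cite{NST}. We combine it with disjoint ownership of coordinates, as in Section~4.

\begin{theorem}[A nonrandom real with only random coinfinite traces]
\label{thm:omega}
There is a proper real that is not random, although all its traces on coinfinite
schedules are random. It has the shift property and is high.
\end{theorem}

\begin{proof}
Let $t(\rho)$ be the integer with binary expansion $1\rho$. Then $t$ is injective,
$t(\rho)>|\rho|$, and shorter strings have smaller values. Given a computable set
$T$ of strings, call the coordinate $t(\rho)$ \emph{forced} on every extension of
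$\rho\in T$. Let $\Gamma_T(R)$ be the real built from left to right by writing $0$
at forced coordinates and the successive bits of $R$ elsewhere. Let $\mu_T$ be the
image of $\lambda$ under this total computable map.

Let $\Omega$ be Chaitin's random real, with a computable nondecreasing approximation
$(\Omega_n)$. Define $T$ by recursion on length. Let $i(\rho)$ be the number of
proper prefixes of $\rho$ in $T$. Put $\rho$ into $T$ if deleting its forced
coordinates leaves an extension of $\Omega_{|\rho|}\uh(i(\rho)+1)$. Set
$X=\Gamma_T(\Omega)$. By (F3), $X$ is proper.

Infinitely many prefixes of $X$ lie in $T$. Indeed, if there were exactly $i$, every
long prefix would enter $T$ once $\Omega_n\uh(i+1)$ had settled. The martingale
$2^n\mu_T(X\uh n)$ doubles at each forced coordinate and is otherwise constant, so
$X$ is not random.

Let $\ell_0<\ell_1<\cdots$ be the lengths of these prefixes. Then
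$\Omega_{\ell_i}\uh(i+1)=\Omega\uh(i+1)$. If $g$ is computable and
$\ell_i\leq g(i)$, then $\Omega\uh(i+1)=\Omega_{g(i)}\uh(i+1)$ has complexity
$O(\log i)$. This can happen only finitely often. Thus $(\ell_i)$ dominates every
computable function.

Fix a channel $(P,S)$ with $S$ coinfinite. By domination, there is $c$ with
$m_S(\ell_i)\geq2i-c$ for all $i$. Put
\[
        T'=\{\rho\in T:m_S(|\rho|)\geq2i(\rho)-c\},\qquad\mu=\mu_{T'}.
\]
The sets $T$ and $T'$ contain the same prefixes of $X$. Hence
$X=\Gamma_{T'}(\Omega)$, and $X$ is $\mu$-random. We bound the second moment of the
martingale $D$ associated with $\mu$ and $(P,S)$.

At step $k$, $D$ can change only if $s_k=t(\rho)$ for some $\rho\in T'$. In that
case only $w_{[\rho]}$ contributes, so
$|D(\tau b)-D(\tau)|\leq w_{[\rho]}(\tau)$ for $\tau\in2^k$. An extension of $\rho$
of length $s_k$ has at most $i(\rho)$ forced coordinates, and hence has measure at
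most $2^{i(\rho)-s_k}$. At most $2^{m_S(s_k)-m_S(|\rho|)}$ such extensions have
trace $\tau$. Since $m_S(s_k)=s_k-k$,
\[
        w_{[\rho]}(\tau)\leq2^{i(\rho)-m_S(|\rho|)}\leq2^{c-i(\rho)}.
\]
The mean of $w_{[\rho]}$ is $\mu(\rho)$. So this step adds at most
$2^{c-i(\rho)}\mu(\rho)$ to the second moment of $D$. Strings in $T$ with a given
value of $i(\rho)$ form a prefix-free set. Therefore, for every $N$,
\[
 \E_\lambda\bigl[D(V\uh N)^2\bigr]
 \leq1+\sum_{\rho\in T'}2^{c-i(\rho)}\mu(\rho)\leq1+2^{c+1}.
\]
By the Cauchy--Schwarz inequality,
\[
        \mu\{Z:J_{P,S}^Z\in U\}\leq\sqrt{(1+2^{c+1})\,\lambda(U)}
\]
for every clopen $U$, and hence for every open $U$. A Martin--L\"of test covering
$J_{P,S}^X$ would thus pull back, after reindexing, to a $\mu$-test covering $X$. So
the trace is random. The last sentence of the theorem follows from
Theorem~\ref{thm:shift} and Corollary~\ref{cor:nonhigh}.
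\end{proof}

\section{Application: lossless random traces from ergodic sources}

For proper reals of strong effective dimension below one, losslessness does not
lower the supremum of the achievable densities.

\begin{proposition}[Optimal density]
\label{prop:density}
Let $X$ be proper with $\eDim(X)<1$. For every rational $r$ with $0<r<\edim(X)$,
there is a lossless random trace of $X$ on a schedule of density $r$. No random
trace of $X$ has a schedule of lower density above $\edim(X)$.
\end{proposition}

\begin{proof}
Let $X$ be $\mu$-random with $\mu$ exact, and let $Q$ be the Bayes predictor. By
Lemma~\ref{lem:bayes}, $(Q,\omega)$ is a noisy reservoir. Write $r=a/b$ and apply
Lemma~\ref{lem:thin} to the blocks $[ib,(i+1)b)$, with $\delta$ below the limit
inferior of this reservoir. The union $S$ of the chosen $a$-element sets has density
$r$, and $(Q,S)$ is a noisy reservoir for $X$. Since $s_k/k\to1/r$, (F1) gives
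\[
        \liminf_k\frac{-\log\mu(X\uh s_k)}{k}\geq\frac{\edim(X)}{r}>1.
\]
So \eqref{eq:light} holds for some $c$, and Theorem~\ref{thm:median} applies. The
upper bound is \eqref{eq:count}.
\end{proof}

\begin{corollary}[Ergodic sources]
\label{cor:ergodic}
Let $\mu$ be a computable stationary ergodic measure on $2^\omega$ of entropy $h$,
and let $X$ be noncomputable and $\mu$-random. Then $X$ has a lossless random trace.
If $0<h<1$, the schedule can have any rational density in $(0,h)$, and no random
trace has a schedule of lower density above $h$.
\end{corollary}

\begin{proof}
An ergodic measure with an atom is concentrated on a periodic orbit, so its random
reals are computable. Hence $\mu$ is atomless. If $h=1$, then $\mu=\lambda$ and the
identity channel suffices. Otherwise we use the effective
Shannon--McMillan--Breiman theorem \cite{Hochman,Hoyrup}, which states that
$-\frac1n\log\mu(X\uh n)\to h$ for every $\mu$-random $X$. With (F1) it gives
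$\edim(X)=\eDim(X)=h<1$. Apply Theorem~\ref{thm:lossless} and
Proposition~\ref{prop:density}.
\end{proof}

\begin{remark}[Biased coins]
Let $p\in(0,1)\setminus\{1/2\}$ be computable, and let $X$ be random for the
Bernoulli measure $\mu_p$. Then $X$ is reservoir-immune, because $k$ scheduled
predictions are all correct with probability at most $\max(p,1-p)^k$. Its disjoint
computable columns are relatively random \cite[Lemma~6.1]{Leshem}. Nevertheless, $X$
has a random trace of the same Turing degree at every positive rational density
below the binary entropy of $p$. Such a trace is not SIR-equivalent to a shift of
$X$, since traces of random reals are random and no shift of $X$ is. Thus the
dichotomy fails even when reservoir immunity is supplemented by independence of the
columns of the source.
\end{remark}

\section{Conclusion}

For reals that are random for computable atomless measures, a persistent prediction
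advantage allows a causal procedure to produce fair randomness without losing any
information about the source. Linear compressibility guarantees such an advantage.
Compressibility by a computable vanishing proportion does not guarantee a lossless
random trace, even when the source is truth-table equivalent to a random real.

Lossless traces also locate the boundary of the random interval dichotomy. Its
order-theoretic content needs only reservoir immunity. Among proper reals, its
classification by Turing degree holds exactly when all traces on coinfinite
schedules are random. This class consists of the Martin--L\"of random reals together
with some high Schnorr random reals. For reals that are not proper,
Lemma~\ref{lem:reform} reformulates the shift property, but we do not have a
comparable characterization.

\end{document}
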